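# Robust and efficient estimation of a nonparametric function under symmetric dependent errors: sharp mixing thresholds via recursive addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a twice continuously differentiable regression function from an equidistant design of size $n$. The errors are stationary and jointly symmetric, with unknown law. They need not have a density or any moment. We assume either that their absolute regularity coefficients satisfy $\beta(j)=O((\log j)^{-\gamma})$ for some $\gamma>1/2$, or that their strong mixing coefficients satisfy $\sum_j\alpha(j)/j<\infty$. For windows of half-width $k\to\infty$ with $k=O(n^{4/5})$, a single estimator is asymptotically normal, possibly degenerate, at rate $k^{-1/2}$. Its bias is that of local linear smoothing. Its asymptotic variance is the smallest possible for estimators using the same window, even those that know the error law. The exponent $1/2$ and the summability condition are both sharp: at $\gamma=1/2$, and under every non-summable monotone bound on $\alpha(j)/j$ of the form $a(j)/j$, there are Gaussian errors for which no estimator attains the minimax rate $n^{-2/5}$.

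*Keywords:* Robust nonparametric regression; Addition sequence; Adaptive estimation; Absolute regularity; Strong mixing

## 1. Introduction

Local least squares is sensitive to heavy tails, and the local median is inefficient when the error density is low at its centre. Wang, Shen and Tong (2021) addressed both problems by taking medians of pairwise averages of the observations. For independent errors with a continuous symmetric density $f$, their symmetric and random addition estimators have bias $m''(x_i)k^2/(6n^2)$. The variances are $1/(4g(0)^2k)$ and $1/(6g(0)^2k)$, where $g(0)=2\int f^2$. The second estimator is a local Hodges–Lehmann estimator; see also Feng, Zou and Wang (2012).

For independent errors, the Fisher bound can be reached without knowing $f$. Stone (1975) proved this for a centre of symmetry. Regression versions, under various regularity conditions, are due to Linton and Xiao (2007), Zhao and Xiao (2014) and Young, Shah and Samworth (2026). Wang and Gao (2026) obtain instance-optimal location rates for symmetric log-concave errors.

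Equidistant data are often time series, and much less is known for dependent errors. Robust estimators are asymptotically normal under short-range mixing conditions (Gastwirth and Rubin, 1975; Kong, Linton and Xia, 2010). Efficiency has been studied near Gaussian models (Andrews, 1982), for ARMA models (Kreiss, 1987), and for conditionally symmetric martingale differences (Hodgson, 2005). Lovas and Tukora (2026) give deviation bounds for median-of-means estimators under polynomial and exponential mixing. Deb and Mukherjee (2024) show that non-summable mixing coefficients need not slow down estimation over sufficiently complex function classes.

In this paper we ask how much dependence is compatible with the independent-data rate and with efficiency, when the errors are stationary and symmetric. For strong mixing, the exact criterion is $\sum_j\alpha(j)/j<\infty$. For absolute regularity one can go well below this criterion, and the critical rate is $(\log j)^{-1/2}$. In the independent case our variance is the Fisher bound, which never exceeds that of either addition estimator.

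The estimator repeats a robust addition of three blocks over all scales. Such recursions go back to the remedian (Rousseeuw and Bassett, 1990). Bounding the growth of a variance one scale at a time is the method of Ibragimov (1975) for $\rho$-mixing. That method charges a mixing coefficient, and a truncation factor, at every scale, and it reaches neither threshold. Our main new step is to align many scales at one cut of the time axis. Under absolute regularity, $R$ scales then cost about $\sqrt R$ times the coefficient rather than $R$ times.

## 2. Estimation methodology

Consider the model
$$Y_t=m(x_t)+\epsilon_t,\qquad x_t=t/n,\quad 0\le t\le n.\tag{1}$$
The sequence $(\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary and *symmetric*, meaning that $(-\epsilon_t)$ has the same law as $(\epsilon_t)$.

Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\epsilon_t:t\le0)$ and $B\in\sigma(\epsilon_t:t\ge j)$. Let $\beta(j)\ge\alpha(j)$ be the total variation distance between the joint law of these two half-sequences and the product of their laws. We assume one of the following.

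**(A)** $\sum_j\alpha(j)/j<\infty$, or equivalently $\sum_r\alpha(2^r)<\infty$.

**(B)** $\beta(j)=O((\log j)^{-\gamma})$ for some $\gamma>1/2$.

A *rule* is a Borel function $\theta:\mathbb R^L\to\mathbb R$ such that $\theta(y+t\mathbf 1)=\theta(y)+t$ for all $y$ and $t$. A law on $\mathbb R$ is *attainable* if it is the weak limit of $\sqrt L\,\theta_L(\epsilon_1,\dots,\epsilon_L)$ for some rules $\theta_L$, along some sequence $L\to\infty$. These rules may depend on the error law. Define
$$V=\inf\Big\{\int x^2\,d\nu:\ \nu\text{ is attainable}\Big\}.\tag{2}$$
A diagonal argument shows that the set of attainable laws is weakly closed. We write $[x]_t=\max\{-t,\min(x,t)\}$.

### 2.1. An illustration

Fix $1/2<\gamma\le1$. For each $t\in\mathbb Z$ and $r\ge1$, start an independent Poisson number of shocks at time $t$, with mean $2^{-r}r^{-1-\gamma}$. Each shock lasts $2^r$ time points and has an independent fair sign. Let $\epsilon_t$ be the sum of the active signs plus independent standard normal white noise. This is a noisy trawl process (Barndorff-Nielsen et al., 2014).

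The mean number of shocks active at both $0$ and $j$ is $\lambda_j\asymp(\log j)^{-\gamma}$. Deleting them makes the two half-sequences independent, so $\beta(j)\le3\lambda_j$. On the other hand,
$$4\alpha(j)\ge E(\sin\epsilon_0\sin\epsilon_j)=\tfrac12e^{-1-2(\lambda_0-\lambda_j)(1-\cos1)}\big(1-e^{-\lambda_j(1-\cos2)}\big)\asymp\lambda_j .$$
Thus (B) holds and (A) fails.

With probability tending to one, a window of length $2k+1$ contains an entire shock of length of order $k(\log k)^{-2-\gamma}$. Flipping its sign shows that the local average converges at best at a logarithmic rate. Theorem 1 nevertheless gives the rate $k^{-1/2}$.

### 2.2. Recursive addition

For $y\in\mathbb R^3$ with mean $\bar y$, put
$$A_\tau(y)=\operatorname{med}(y)+[\bar y-\operatorname{med}(y)]_\tau .$$
This is the median of $\bar y$, $\operatorname{med}(y)-\tau$ and $\operatorname{med}(y)+\tau$. It is therefore an odd rule, nondecreasing in each coordinate, and it lies between $\bar y$ and $\operatorname{med}(y)$.

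For $r\ge20$, let
$$L_r=\lfloor3^r(1-1/r)\rfloor,\qquad g_r=\lfloor(L_{r+1}-3L_r)/2\rfloor\ge3^r/r^2,\qquad D_r=L_r+g_r .$$
A *seed* is a triple $c=(r_0,\sigma,\theta)$. Here $r_0\ge\sigma\ge20$ are integers, and
$$\theta(y)=y_1+\sum_l a_l\sin(u_l^Ty),\qquad y\in\mathbb R^{L_{r_0}},$$
is a finite sum with rational $a_l$ and rational vectors $u_l$ satisfying $u_l^T\mathbf 1=0$. There are countably many seeds, and we fix an enumeration of them.

Given a seed, set $\sigma_r=\min\{r,\sigma(1.1)^{r-r_0}\}$ and $\tau_r=(\log\sigma_r)^4$. Starting from $\theta_{c,r_0}=\theta$, define
$$\theta_{c,r+1}(y)=A_{3^{-r/2}\tau_r}\big(\theta_{c,r}(y^{(0)}),\theta_{c,r}(y^{(1)}),\theta_{c,r}(y^{(2)})\big),\tag{3}$$
where $y^{(a)}$ is the block of length $L_r$ starting at coordinate $1+aD_r$. Each $\theta_{c,r}$ is an odd rule.

Put $\Lambda_c=L_{r_0}\sum_l|a_l|\,\|u_l\|_1$. For a vector $u$, let $\Delta=\max_j|u_{j+1}-u_j|$. Adding $u$ changes each seed value by an amount in $[\min u-\Lambda_c\Delta,\ \max u+\Lambda_c\Delta]$. Monotonicity and equivariance preserve this property through (3). Hence, for every coordinate $j$,
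$$|\theta_{c,r}(y+u)-\theta_{c,r}(y)-u_j|\le2\cdot3^r\Delta\qquad\text{if }\Lambda_c\le3^r.\tag{4}$$

### 2.3. The estimator and its limit law

Fix $k\le i\le n-k$. Let $r$ be the largest integer with $b:=3^r\le k/\log\log k$, and put
$$K=\lfloor k/b\rfloor-1,\quad d=\lceil\log K\rceil,\quad N=\lceil K/d\rceil,\quad M=K-N,\quad T=K^{1/3}.$$
Let $\mathcal C$ consist of those among the first $d$ seeds that have $r_0\le r$ and $\Lambda_c\le b$. For the finitely many $k$ at which these definitions fail or $\mathcal C$ is empty, use the local median.

For $|a|\le K$, let $B_a$ be the block of $L_r$ integers starting at $ab-\lfloor L_r/2\rfloor$. For $c\in\mathcal C$ and a polynomial $\mu$ of degree at most one, define
$$Z_{c,a}(\mu)=\sqrt b\,\theta_{c,r}\big((Y_{i+j}-\mu(j))_{j\in B_a}\big),\qquad Q(c,\mu)=\frac1N\sum_{a=-K}^{-M-1}\min\{Z_{c,a}(\mu)^2,4T^2\}.$$
We call the $N$ blocks in this sum the training blocks.

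Choose $(\hat c,\hat\mu)$ so that $\hat V:=Q(\hat c,\hat\mu)\le\inf Q+1/K$. To be definite, take the first such pair in a fixed enumeration in which $\mu$ is the first training observation plus a rational polynomial. This choice is measurable and translation equivariant, and it uses only the training blocks.

The estimator averages an addition sequence of clipped block residuals:
$$\hat m(x_i)=\hat\mu(0)+\frac1{M\sqrt b}\sum_{a=1}^M\frac{[Z_{\hat c,-a}(\hat\mu)]_T+[Z_{\hat c,a}(\hat\mu)]_T}{2}.\tag{5}$$
It uses only $Y_{i-k},\dots,Y_{i+k}$. Nothing in it depends on the error law, on $\gamma$, or on which of (A) and (B) holds.

**Theorem 1.** *Let the errors in (1) be stationary and symmetric, and let them satisfy (A) or (B). Suppose that $m\in C^2[0,1]$, $k\to\infty$ and $k=O(n^{4/5})$. Then $V<\infty$, $\hat V\to V$ in probability, and*
$$\sqrt{2k}\Big(\hat m(x_i)-m(x_i)-\frac{m''(x_i)}6\frac{k^2}{n^2}\Big)\xrightarrow{d}N(0,V).$$
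*If $V=0$, the limit is the point mass at zero.*

**Remark 1.** Wang, Shen and Tong (2021) state their results for $k=o(n)$. Our range is smaller, but it contains the optimal order $k\asymp n^{4/5}$, which gives the rate $n^{-2/5}$. For larger $k$ the bias dominates wherever $m''\ne0$.

Both dependence conditions are sharp.

**Theorem 2.** *Let $a(j)$ be positive and nonincreasing, with $\sum_ja(j)/j=\infty$. There is a centred stationary Gaussian error sequence with $\alpha(j)\le a(j)$ for all $j\ge1$ such that, for $i=\lfloor n/2\rfloor$ and every $D>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{m\in C^2,\ |m''|\le1}P\big(n^{2/5}|\tilde m-m(x_i)|>D\big)\ge\tfrac12 .\tag{6}$$
*The infimum is over all estimators that use the whole sample and know the error law. There is also a centred stationary Gaussian sequence with $\beta(j)=O((\log j)^{-1/2})$ for which (6) holds.*

## 3. Comparison to existing local estimators

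The local least squares, median, composite quantile and addition estimators are all translation equivariant. By (2), none of them has a limit law with second moment below $V$ when $m$ is constant. The next theorem strengthens this comparison. It does not assume local asymptotic normality.

**Theorem 3.** *Let the errors be as in Theorem 1. Put $L=2k+1$ and $\epsilon=(\epsilon_1,\dots,\epsilon_L)$. Let $\tilde m_k:\mathbb R^L\to\mathbb R$ be Borel functions, which may depend on the error law.*

*(a) If the $\tilde m_k$ are rules, then every subsequential limit law on $\mathbb R$ of $\sqrt L\,\tilde m_k(\epsilon)$ is the convolution of $N(0,V)$ with a probability law.*

*(b) For arbitrary $\tilde m_k$, and every bounded, continuous, even loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$,*
$$\liminf_{D\to\infty}\liminf_{k\to\infty}\frac1{2D}\int_{-D}^DE\,\ell\big(\sqrt L\,\tilde m_k(\epsilon+h\mathbf 1/\sqrt L)-h\big)\,dh\ \ge\ E\,\ell(N(0,V)).$$

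Thus no estimator based on the window improves on $V$, even if it is told the error law and the function $m$ up to an additive constant.

**Corollary 1.** *Let the errors be as in Theorem 1.*

*(a) If the location family of $(\epsilon_1,\dots,\epsilon_L)$ is locally asymptotically normal at rate $\sqrt L$, with information $J\in(0,\infty)$, then $V=1/J$.*

*(b) If the errors are independent with a continuous symmetric density $f\in L^2$ and Fisher information $I(f)\le\infty$, then $V=1/I(f)$ and*
$$\frac V{2k}\le\frac1{6g(0)^2k}<\frac1{4g(0)^2k}.$$

Under the error assumptions of Wang, Shen and Tong (2021), estimator (5) therefore has the same bias as their estimators and no larger variance. As noted in the introduction, the Fisher bound itself is classical for independent errors.

## 4. Bias-reduced estimators

Fix an integer $p\ge2$, and let $\mu$ range over polynomials of degree less than $p$ in Section 2.3. Take deterministic weights $\omega_a$, $|a|\le M$, such that $\max_a|\omega_a|=O(1/M)$ and
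$$\sum_a\omega_aa^l=1\{l=0\}\quad(0\le l<p),\qquad\sum_a\omega_a(a/M)^p\to\kappa_1,\qquad M\sum_a\omega_a^2\to\kappa_2 .$$
Define
$$\hat m(x_i)=\hat\mu(0)+b^{-1/2}\sum_{|a|\le M}\omega_a[Z_{\hat c,a}(\hat\mu)]_T.\tag{7}$$

**Theorem 4.** *Let the errors be as in Theorem 1. Suppose that $m\in C^p[0,1]$, $k\to\infty$ and $k^{2p+1}=O(n^{2p})$. Then $V<\infty$, $\hat V\to V$ in probability, and estimator (7) satisfies*
$$\sqrt k\Big(\hat m(x_i)-m(x_i)-\frac{\kappa_1m^{(p)}(x_i)}{p!}\frac{k^p}{n^p}\Big)\xrightarrow{d}N(0,\kappa_2V).$$

Theorem 1 is the case $p=2$, with $\omega_0=0$ and $\omega_a=1/(2M)$ otherwise.

For $p=4$ and $p=6$, least squares polynomial weights give $(\kappa_1/p!,\kappa_2)=(-1/280,\,9/8)$ and $(1/33264,\,225/128)$. For independent errors, the resulting variances are at most two thirds of those in Corollaries 6 and 7 of Wang, Shen and Tong (2021).

## 5. Conclusion and discussion

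For stationary symmetric errors satisfying (A) or (B), one estimator attains the independent-data rate and the optimal variance for its window. Condition (A) is the exact criterion on a monotone bound for $\alpha$. For $\beta$ we have determined the critical power of the logarithm, but not an exact summability criterion.

Two limitations remain. Theorem 3 does not cover estimators that use observations outside the window. Also, the number of blocks in (5) grows like $\log\log k$, so the construction is asymptotic and we make no claim about moderate samples.

## Appendix A. Lemmas

Suppose $U$ and $W$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. For real variables we use the standard bound $|\operatorname{Cov}(U,W)|\le4\alpha\|U\|_\infty\|W\|_\infty$. For bounded vectors in any Euclidean space we use
$$|E\langle U,W\rangle-\langle EU,EW\rangle|\le8\alpha\,\sup\|U\|\,\sup\|W\|.\tag{8}$$
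Inequalities of this type appear in Dehling and Philipp (1982). For simple $U$ and $W$, (8) is Grothendieck's inequality, whose constant is below 2. It is applied to the matrix $P(A_u\cap B_v)-P(A_u)P(B_v)$, whose $\ell_\infty\to\ell_1$ norm is at most $4\alpha$. The general case follows by approximation.

The first lemma needs no mixing. Its proof is the usual martingale approximation of a lacunary sum; compare Chang, Wilson and Wolff (1985).

**Lemma 1.** *Let $R\ge20$, and let $s$ range over a set of integers in $[R,2R]$. Let $(\xi_s(t))_{t\in\mathbb Z}$ be jointly stationary sequences bounded by one. Let $J_s,J_s'\subset[-3^{s+2},3^{s+2}]$ be integer intervals, each with at least $3^s/(4s^2)$ points. Write $W_s(t)$ for the average of $\xi_s$ over $t+J_s$ minus its average over $t+J'_s$. Then, for an absolute constant $C$,*
$$P\Big(\Big|\sum_sW_s(0)\Big|>C\sqrt R\log^2R\Big)\le R^{-3}.$$

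**Proof.** Fix a sample path. We have $|W_s|\le2$ and $|W_s(t+1)-W_s(t)|\le16s^23^{-s}$. The average of $W_s$ over any $q$ consecutive integers is at most $4\cdot3^{s+2}/q$ in absolute value.

Put $h=\lceil3\log_3R\rceil$, and let $t$ be uniform on $\{0,\dots,3^{2R+h}-1\}$. Write $E_j$ for conditional expectation given $\lfloor t/3^j\rfloor$. Then $|W_s-E_{s-h}W_s|\le64/R$ and $|E_{s+h}W_s|\le36/R^3$. Consequently
$$\sum_sW_s(t)=\sum_s(E_{s-h}W_s-E_{s+h}W_s)+O(1).$$

Within each residue class of $s$ modulo $2h$, taken in decreasing order, these summands are martingale differences bounded by 4. By Azuma's inequality, each class sum is at most $C\sqrt{R\log R}$ in absolute value, outside an event of probability $R^{-3}/(2h)$. Add the $2h$ classes and integrate over the sample path. By stationarity, $\sum_sW_s(t)$ has the same law as $\sum_sW_s(0)$. ∎

For a seed $c$, write
$$X_r=3^{r/2}\theta_{c,r}(\epsilon_1,\dots,\epsilon_{L_r}),\qquad v_r=E[X_r]_{6\tau_r}^2,\qquad p_r=P(|X_r|>\tau_r/2).$$
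Under (A), monotonicity gives $\alpha(2^r)=O(1/r)$, and we put $\zeta=0.9$. Under (B), fix $\zeta\in(1/2,\min\{\gamma,1\})$. In both cases $\alpha(2^r)=O(r^{-\zeta-\delta})$ for some $\delta>0$.

**Lemma 2.** *Let the errors be as in Theorem 1, and let $v\ge0$ and $0<\eta<1$. There are an integer $\sigma$ and a weak neighbourhood $\mathcal N$ of $N(0,v)$ with the following property. For every seed $(r_0,\sigma,\theta)$ such that the law of $X_{r_0}$ lies in $\mathcal N$,*
$$v_r\le v+\eta\quad\text{and}\quad p_r\le\sigma_r^{-\zeta}\qquad\text{for all }r\ge r_0 .$$
*Both $\sigma$ and $\mathcal N$ depend on the errors only through their mixing coefficients.*

**Proof.** We take $\sigma$ large. Constants $C$ may depend on $v$ and on the mixing coefficients, but not on the seed.

*Step 1: tails.* Put $q_r(x)=P(|X_r|>x)$. Suppose at most one coordinate of $y\in\mathbb R^3$ exceeds $x/4$ in absolute value, so that $|\operatorname{med}(y)|\le x/4$. If $\sqrt3|A_\tau(y)|>x$, then both $|\bar y|>x/\sqrt3$ and $x/4+\tau>x/\sqrt3$. So one coordinate exceeds $6x/5$ in absolute value, and $x<4\tau$. It follows that
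$$q_{r+1}(x)\le3q_r(x/4)^2+3\alpha(2^r)+3q_r(6x/5)1\{x<4\tau_r\}.\tag{9}$$

Choose an absolute constant $x_0\ge2$ such that
$$6e^{-2(z/4)^{1/3}}+3e^{-(6z/5)^{1/3}}\le e^{-z^{1/3}}\qquad(z\ge4x_0).$$
This is possible because $2\cdot4^{-1/3}>1$. Put $B^2=(v+1)\exp\{(4x_0)^{1/3}\}$, and consider the bound
$$q_r(x)\le e^{-(x/B)^{1/3}}+\sigma_r^{-\zeta}\min(x,5\tau_r)^{-10}\qquad(x\ge x_0B).\tag{10}$$
For large $\sigma$, (10) implies $p_r\le\sigma_r^{-\zeta}$.

The first term of (10) dominates the tail of $N(0,v)$ on this range. We can therefore choose $\mathcal N$, depending on $\sigma$ but not on $r_0$, so that (10) holds at $r_0$ and $v_{r_0}\le v+\eta/2$.

We claim that (10) at level $r$, together with $v_{r+1}\le v+1$, implies (10) at level $r+1$. For $x_0B\le x\le4x_0B$, this follows from Chebyshev's inequality and the choice of $B$. For larger $x$, insert (10) in (9). The exponential terms are handled by the choice of $x_0$. The other terms total at most
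$$6\sigma_r^{-2\zeta}+3\alpha(2^r)+3(6/5)^{-10}\sigma_r^{-\zeta}x^{-10}1\{x<4\tau_r\}\le0.6\,\sigma_r^{-\zeta}\min(x,5\tau_r)^{-10}.$$
Here we used $\sigma_r\le r$ and that $\sigma$ is large. Since $\sigma_{r+1}\le1.1\sigma_r$, the claim follows.

*Step 2: one addition.* Let $x_s(t)$ be the copy of $X_s$ computed from the block starting at time $t$. Put
$$\phi_s=[x_s]_{6\tau_s},\qquad e_s=\phi_s^2,\qquad\chi_s=1\{|x_s|>\tau_s/2\}.$$
For each of the three pairs $\pi=(a,a')$ with $0\le a<a'\le2$, define
$$P_s^\pi(t)=\tfrac23\phi_s(t+aD_s)\phi_s(t+a'D_s)+36\tau_{s+1}^2\chi_s(t+aD_s)\chi_s(t+a'D_s).$$
We claim that
$$I_s(t):=e_{s+1}(t)-\frac13\sum_{a=0}^2e_s(t+aD_s)\le\sum_\pi P_s^\pi(t).\tag{11}$$

Let $y$ be the vector of the three inputs, and write $\tau=\tau_s$. Then (11) says that $e_{s+1}(t)$ is at most $\frac13(\sum_a[y_a]_{6\tau})^2$ plus the indicator terms. This is clear if two inputs exceed $\tau/2$ in absolute value.

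Otherwise $|\operatorname{med}(y)|\le\tau/2$, which gives $|A_\tau(y)|\le\min(|\bar y|,3\tau/2)$. If no input exceeds $6\tau$ in absolute value, the bound by $|\bar y|$ proves (11). If one does, then $|\sum_a[y_a]_{6\tau}|\ge5\tau$, and $3(3\tau/2)^2\le25\tau^2/3$. This proves the claim.

By symmetry $E\phi_s=0$. Taking expectations in (11) therefore shows that, whenever $p_s\le\sigma_s^{-\zeta}$,
$$v_{s+1}-v_s\le C(\log\sigma_s)^8\sigma_s^{-\zeta}.\tag{12}$$

*Step 3: many additions at one cut.* Let $r_1$ be the first level with $\sigma_r=r$. Then $\sigma_r=r$ for all $r\ge r_1$. Take $r_1\le R<R'\le2R$, and assume that $v_s\le v+1$ and $p_s\le s^{-\zeta}$ for $R\le s<R'$. Sums over $s$ below run over this range.

Put $w_s=\lfloor g_s/3\rfloor$, so that $w_s\ge\max\{2^s,3^s/(4s^2)\}$. For a sequence $\xi$, write
$$\mathcal A_s\xi(t)=\frac1{w_s}\sum_{u=w_s}^{2w_s-1}\xi(t+u).$$
Define
$$G=\sum_s\sum_{\pi=(a,a')}\mathcal A_sP_s^\pi\big(-(a+1)D_s\big),\qquad F=G-\sum_s\mathcal A_s\Big(\sum_\pi P_s^\pi-I_s\Big)(0).$$
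By (11) and stationarity,
$$F\le G,\qquad EF=v_{R'}-v_R.\tag{13}$$

The shifts in $G$ place all the products across one cut. At level $s$, the first factor of each product depends only on errors with indices in $[-3^{s+1},-w_s]$. The second depends only on indices in $[w_s,3^{s+1}]$. Hence $G$ is a function of the *past* $(\epsilon_t)_{t\le-2^R}$ and the *future* $(\epsilon_t)_{t\ge2^R}$.

The variable $F$, on the other hand, is concentrated. Indeed,
$$\begin{aligned}F={}&\mathcal A_{R'}e_{R'}(0)-\mathcal A_Re_R(0)+\sum_\pi\sum_s\big\{\mathcal A_sP^\pi_s(-(a+1)D_s)-\mathcal A_sP_s^\pi(0)\big\}\\&+\sum_s\big\{\mathcal A_se_{s+1}(0)-\mathcal A_{s+1}e_{s+1}(0)\big\}+\frac13\sum_{a=1}^2\sum_s\big\{\mathcal A_se_s(0)-\mathcal A_se_s(aD_s)\big\}.\end{aligned}$$
All sequences here are bounded by $C\log^8R$, and Lemma 1 applies to each of the six sums over $s$. With $\Lambda=C\sqrt R\log^{10}R$, we obtain $P(F>\Lambda)\le6R^{-3}$. Since $|F|\le CR\log^8R$,
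$$E(F-\Lambda)_+\le C/R.\tag{14}$$

Write $G=G_1+G_2$, where $G_1$ collects the products of $\phi$'s and $G_2\ge0$ collects the products of $\chi$'s.

*Case (B).* Let $E_0$ denote expectation when the past and the future are made independent. Changing the sign of the past preserves this law and reverses the sign of $G_1$. Hence $E_0[G_1]_\Lambda=0$. Also $[G]_\Lambda\le[G_1]_\Lambda+G_2$. By (13) and (14),
$$\begin{aligned}v_{R'}-v_R&\le E[G]_\Lambda+C/R\le E_0G_2+2\Lambda\beta(2^R)+C/R\\&\le C\big(R^{1-2\zeta}+R^{1/2-\gamma}\big)\log^{10}R.\end{aligned}\tag{15}$$

*Case (A).* Write $G_1=\langle\Phi^-,\Phi^+\rangle$ and $G_2=\langle\Xi^-,\Xi^+\rangle$. The coordinates are indexed by $(s,\pi,u)$. They are the past and future factors, multiplied by $(2/(3w_s))^{1/2}$ for $\Phi^\pm$ and by $6\tau_{s+1}w_s^{-1/2}$ for $\Xi^\pm$. Then
$$E\|\Phi^\pm\|^2\le2(v+1)R,\qquad E\|\Xi^\pm\|^2\le CR^{1/10}\log^8R,\qquad\|E\Xi^\pm\|^2\le CR^{-4/5}\log^8R.$$

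The contributions of levels $s<s'$ to $\|\Phi^\pm\|^2$ depend on stretches at least $2^R$ apart whenever $3^{s'-s}\ge64R^2$. Therefore
$$\operatorname{Var}\|\Phi^\pm\|^2\le C\{R\log R+R^2\alpha(2^R)\}\log^{16}R\le CR\log^{17}R.$$
Let $\Omega^\pm=\{\|\Phi^\pm\|^2\le2(v+2)R,\ \|\Xi^\pm\|^2\le R^{4/5}\}$. By the inequalities of Chebyshev and Markov, each of these events fails with probability at most $CR^{-2/3}$.

The events are invariant under a change of sign, so $E\Phi^\pm1_{\Omega^\pm}=0$. The vectors $\Xi^\pm$ have nonnegative coordinates, so $\|E\Xi^\pm1_{\Omega^\pm}\|\le\|E\Xi^\pm\|$. Apply (8) to the two inner products restricted to $\Omega^-\cap\Omega^+$. With (13) and (14), this gives
$$v_{R'}-v_R\le E\big(G1_{\Omega^-}1_{\Omega^+}\big)+C\Lambda R^{-2/3}+C/R\le CR\,\alpha(2^R)+CR^{-1/10}.\tag{16}$$

*Step 4: induction.* Suppose that $v_s\le v+\eta$ for $r_0\le s\le r$. Step 1 gives $p_s\le\sigma_s^{-\zeta}$ at all these levels. To bound $v_{r+1}$, use (12) below level $r_1$. There $\sigma_s$ grows geometrically, so the increments total at most $C\sigma^{-1/4}$.

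From $r_1$ onwards, use (15) or (16) with $R=r_1,2r_1,4r_1,\dots$. The sum of these bounds tends to zero as $\sigma\to\infty$, uniformly in $r_1\ge\sigma$. In case (A) this follows by Cauchy condensation. Thus $v_{r+1}\le v+\eta$ for large $\sigma$, which completes the induction. ∎

**Lemma 3.** *Let the errors be as in Theorem 1. Then $V<\infty$, and the following statements hold.*

*(a) For each $\eta>0$ there is a seed such that $\limsup_rE\min(X_r^2,4T_r^2)\le V+\eta$ whenever $T_r=O(\log r)$.*

*(b) If $T_r\to\infty$, then $\liminf_r\inf_cE[X_r]_{T_r}^2\ge V$, where the infimum is over seeds with $r_0\le r$.*

*Both statements also hold along subsequences of levels.*

**Proof.** Apply Lemma 2 with $v=0$ to the errors $\epsilon_t/\Theta$ and the seed with $r_0=\sigma$ and $\theta(y)=y_1$. For large $\Theta$ the initial law lies in $\mathcal N$. The bound on $v_r$ gives tightness, and Fatou's lemma gives a limit law with second moment at most one. Undoing the scaling yields $V\le\Theta^2$. The same tightness and Fatou argument proves (b), since $3^r/L_r\to1$.

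For (a), we may assume $\eta<1$. Take rules $\theta_L$ with a limit law of second moment less than $V+\eta/2$. Replace $\theta_L(y)$ by $\{\theta_L(y)-\theta_L(-y)\}/2$ and pass to a subsequence. By symmetry and convexity, the new limit $\nu$ is symmetric and has variance $v<V+\eta/2$. Take $\sigma$ and $\mathcal N$ from Lemma 2 for $v$ and $\eta/2$.

Fix an integer $q$. Let $r_0$ be the least level with $L_{r_0}\ge q(L+\lceil\sqrt L\rceil)$. Fit into $L_{r_0}$ as many blocks of length $L$, each followed by a gap of length $\lceil\sqrt L\rceil$, as possible. Average $\theta_L$ over these blocks.

Along a further subsequence, the number of blocks is a constant $q'\in[q,4q]$, and $L_{r_0}/L\to z\in[q',q'+1]$. The blocks are asymptotically independent because $\alpha(j)\to0$. Hence $3^{r_0/2}$ times the average converges in law to $\sqrt z/q'$ times a sum of $q'$ independent variables with law $\nu$. As $q\to\infty$, these limit laws tend to $N(0,v)$. So there are $r_0\ge\sigma$ and an odd rule $\theta$ whose normalized law lies in the interior of $\mathcal N$.

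Now $\theta(y)-y_1$ is an odd function of the differences $y_j-y_1$. Trigonometric polynomials with rational frequencies and coefficients are dense for convergence in probability under any Borel law, by the theorems of Lusin and Stone–Weierstrass. Since the law of the differences is symmetric, we may keep only the sine terms. This produces a seed whose normalized law is still in $\mathcal N$. Lemma 2 then gives
$$E\min(X_r^2,4T_r^2)\le v_r+4T_r^2p_r\le V+\eta+o(1).\qquad∎$$

## Appendix B. Proof of Theorems 1 and 4

It suffices to prove Theorem 4. Distinct blocks are at least $2^r$ apart. Put $\bar\alpha=\alpha(2^r)$. Since $K\asymp\log\log k$ and $r\asymp\log k$, we have $K^C\bar\alpha\to0$ for every fixed $C$.

Write
$$X_{c,a}=\sqrt b\,\theta_{c,r}((\epsilon_{i+j})_{j\in B_a}),\qquad\bar X_{c,a}=[X_{c,a}]_T,\qquad u_c=E\bar X_{c,a}^2 .$$
These variables are symmetric.

Let $\mu_0(j)$ be the Taylor polynomial of degree $p-1$ of $m(x_i+j/n)$, and let $\rho(j)$ be the remainder. On the window, $\rho=O(k^{-1/2})$ and its increments are $O(k^{-3/2})$. Put $\rho_a=\sqrt b\,\rho(ab)=O(K^{-1/2})$. For a polynomial $\mu$, put $\lambda(z)=\sqrt b\,(\mu_0-\mu)(zb)$. By (4), uniformly in $c$, $a$ and $\mu$,
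$$|Z_{c,a}(\mu)-X_{c,a}-\lambda(a)-\rho_a|\le2\sup_{|z-a|\le1/2}|\lambda'(z)|+CK^{-3/2}.\tag{17}$$

*Step 1: the minimum of $Q$.* Take a seed $c$ from Lemma 3(a); it belongs to $\mathcal C$ for large $k$. The function $\min(x^2,4T^2)$ is $4T$-Lipschitz, and $TK^{-1/2}\to0$. By (17), $Q(c,\mu_0)$ is within $o(1)$ of the training average of $\min(X_{c,a}^2,4T^2)$. This average has variance $O(T^2/N+T^4\bar\alpha)=o(1)$. Since $\eta$ is arbitrary,
$$\hat V\le V+o_P(1).\tag{18}$$

*Step 2: the pilot polynomial.* From now on, $\lambda$ corresponds to $\hat\mu$. Let $H$ be the maximum of $|\lambda|$ on the interval $[-K-\frac12,-M-\frac12]$, which has length $N$. Equivalence of norms on polynomials gives $|\lambda'|\le C_pH/N$ on this interval. It also gives
$$|\lambda(z)|+N|\lambda'(z)|\le CHd^p\qquad(|z|\le K+\tfrac12).\tag{19}$$

Divide the training interval into $J=\lceil2C_p\rceil$ equal parts. Consider the event that, for every $c\in\mathcal C$ and every part, at least a third of the $X_{c,a}$ are nonnegative and at least a third are nonpositive. By symmetry and Chebyshev's inequality, it fails with probability $O(d/N+d\bar\alpha)=o(1)$.

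On the part where $H$ is attained, $\lambda$ has constant sign and $|\lambda|\ge H/2$. So on this event, for large $k$, (17) shows that at least $N/(6J)$ training blocks have $|Z_{\hat c,a}(\hat\mu)|\ge H/4-1$. Thus
$$\hat V\ge(6J)^{-1}\min\{(H/4-1)_+^2,4T^2\}.$$
Comparison with (18) gives $H=O_P(1)$.

*Step 3: the selected seed.* For $|l|\le T$ we have $\min\{(x+l)^2,4T^2\}\ge([x]_T+l)^2$. With sums over the training blocks, (17) therefore gives
$$\hat V\ge\frac1N\sum_a\bar X_{\hat c,a}^2+\frac2N\sum_a\bar X_{\hat c,a}\lambda(a)-o_P(1).$$

Expand $\lambda(a)$ in powers of $(a+K)/N$; the coefficients are $O_P(1)$. For each power and each $c$, the corresponding weighted average of $\bar X_{c,a}$ is centred and has variance $O(T^2/N+T^2\bar\alpha)$. Since $dT^2/N\to0$, a union bound shows that the second sum is $o_P(1)$.

The training average of $\bar X_{c,a}^2$ has variance at most $T^2u_c/N+4T^4\bar\alpha$. It therefore equals $u_c+(1+u_c)o_P(1)$, uniformly over $\mathcal C$. Combining this with (18) and Lemma 3(b) gives
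$$u_{\hat c}\to V\quad\text{and}\quad\hat V\to V\qquad\text{in probability}.\tag{20}$$

*Step 4: linearization.* The selected seed depends only on blocks to the left of those with $|a|\le M$. For such $a$,
$$P\big(|X_{\hat c,a}|>T/2,\ u_{\hat c}\le V+1\big)\le4(V+1)/T^2+d\bar\alpha .$$
So the proportion of these blocks with $|X_{\hat c,a}|>T/2$ is $O_P(T^{-2})$.

By (17) and (19), $Z_{\hat c,a}(\hat\mu)=X_{\hat c,a}+\delta_a$, where, uniformly in $a$,
$$\delta_a=\lambda(a)+\rho_a+O_P(d^{p+1}/K)=O_P(d^p).$$
For $|\delta|\le T/2$ we have $|[x+\delta]_T-[x]_T-\delta|\le|\delta|1\{|x|>T/2\}$. Moreover, $\sum_a\omega_a\lambda(a)=\lambda(0)=-\sqrt b\,\{\hat\mu(0)-m(x_i)\}$. Consequently
$$\sqrt b\,\{\hat m(x_i)-m(x_i)\}=\sum_a\omega_a\bar X_{\hat c,a}+\sum_a\omega_a\rho_a+O_P\big(d^{p+1}/K+d^p/T^2\big).\tag{21}$$
The remainder is $o_P(M^{-1/2})$, and $Mb/k\to1$. Taylor's formula gives
$$\sum_a\omega_a\rho(ab)=\frac{\kappa_1m^{(p)}(x_i)}{p!}\frac{k^p}{n^p}+o(k^{-1/2}).$$

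*Step 5: normality.* Put $S_c=\sqrt M\sum_a\omega_a\bar X_{c,a}$. Applying the covariance inequality block by block shows that its characteristic function is within $O(M\bar\alpha)$ of the one for independent blocks. The summands are centred and bounded by $CT/\sqrt M\to0$. By Lindeberg's theorem, $S_{c_k}\to N(0,\kappa_2V)$ in law for every deterministic sequence $c_k$ with $u_{c_k}\to V$.

Finally,
$$\Big|Ee^{\mathrm itS_{\hat c}}-\sum_{c\in\mathcal C}P(\hat c=c)Ee^{\mathrm itS_c}\Big|\le8d\bar\alpha\to0 .$$
Together with (20) and (21), this proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Gaussian examples with slowly diverging spectral density are classical; see Ibragimov and Rozanov (1978). We give a construction with the explicit bounds needed here.

We may assume $a\le1$. Put $b_r=a(2^r)/10$, so that $\sum_rb_r=\infty$. From independent standard normal variables, define
$$\epsilon_t=\xi_{0,t}+\sum_{r\ge1}\sqrt{b_r}\,2^{-r}\sum_{u=0}^{2^r-1}\xi_{r,t-u}.$$
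For $j\ge1$, the covariance at lag $j$ is
$$\Gamma(j)=\sum_rb_r2^{-r}(1-j2^{-r})_+\le\frac{a(j)}{5j}.$$

*Mixing coefficients.* Every finite covariance matrix of the process dominates the identity. The cross-covariance matrix of past and future at distance $j$ has entries $\Gamma(j+u+v)$, $u,v\ge0$. These are nonnegative and at most $a(j)/\{5(1+u+v)\}$. By Hilbert's inequality, all canonical correlations are at most $\pi a(j)/5$. For Gaussian families, the maximal correlation equals the maximal linear correlation (Kolmogorov and Rozanov, 1960). Hence $\alpha(j)\le a(j)$.

For finite sections of the past and future, the canonical correlations $\varrho_l$ satisfy
$$\sum_l\varrho_l^2\le\sum_{u,v\ge0}\Gamma(j+u+v)^2\le\sum_{l\ge j}a(l)^2/l .$$
The mutual information is $-\frac12\sum_l\log(1-\varrho_l^2)\le\sum_l\varrho_l^2$. Pinsker's inequality and passage to the limit give $\beta(j)^2\le\sum_{l\ge j}a(l)^2/l$. The choice $a(j)=1/\log(j+2)$ therefore gives $\beta(j)=O((\log j)^{-1/2})$.

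*The lower bound.* The spectral density, normalized to equal one for white noise, is
$$s(\lambda)=1+\sum_rb_r\Big|2^{-r}\sum_{u=0}^{2^r-1}e^{\mathrm iu\lambda}\Big|^2 .$$
By Fatou's lemma, $s(\lambda)\to\infty$ as $\lambda\to0$. So for every $\eta>0$ we have $1/s(\lambda)\le\eta+C_\eta|1-e^{\mathrm i\lambda}|^2$ on $[-\pi,\pi]$.

Choose a smooth $\varphi$ supported in $[-1,1]$, with $|\varphi''|\le1$ and $\varphi(0)>0$. Compare $m=0$ with $m(x)=h^2\varphi((x-x_i)/h)$, where $h=D'n^{-1/5}$. Let $y$ be the vector of values of the second function, extended by zero. Let $\Sigma$ be the covariance matrix of the errors. The Cauchy–Schwarz inequality gives
$$y^T\Sigma^{-1}y=\sup_{z\ne0}\frac{(z^Ty)^2}{z^T\Sigma z}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\sum_ty_te^{\mathrm it\lambda}|^2}{s(\lambda)}\,d\lambda\le\eta\|y\|^2+C_\eta\sum_t(y_{t+1}-y_t)^2 .$$

For fixed $D'$, $\|y\|^2$ is bounded and the last sum tends to zero. Since $\eta$ is arbitrary, the Kullback–Leibler divergence between the two sample laws tends to zero. The two values of $m(x_i)$ differ by $D'^2\varphi(0)n^{-2/5}$. Taking $D'^2\varphi(0)>2D$ proves (6). ∎

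## Appendix D. Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Regard (5) as an equivariant function $\hat m_k$ of its $L$ observations. Theorem 1 with $m=0$ gives $X^{(k)}:=\sqrt L\,\hat m_k(\epsilon)\to N(0,V)$ in law.

(a) The statistic $U^{(k)}=\sqrt L\,(\tilde m_k-\hat m_k)(\epsilon)$ is translation invariant. Along a subsequence, $(X^{(k)},U^{(k)})$ converges in law to some $(X,U)$ on $\mathbb R\times[-\infty,\infty]$. We show that $X$ and $U$ are independent.

Let $\psi(x,u)$ be $\cos(zx)h(u)$ or $\sin(zx)h(u)$, where $h$ is continuous on $[-\infty,\infty]$. Take $q$ blocks of length $L$ separated by gaps of length $\lceil\sqrt L\rceil$. Let $(X_a,U_a)$ be the statistics of these blocks, and let $\bar X$ be the average of the $X_a$. For $t\in\mathbb R$,
$$L^{-1/2}\Big\{\bar X+\frac tq\sum_{a=1}^q\big(\psi(X_a-\bar X,U_a)-E\psi(X,U)\big)\Big\}$$
is a rule.

First let $k\to\infty$, so that the blocks become independent, and then let $q\to\infty$. By Taylor's formula and weak closedness, the centred normal law with variance
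$$\operatorname{Var}\big\{X+t\big(\psi(X,U)-X\,E\partial_x\psi(X,U)\big)\big\}$$
is attainable. This variance is at least $V$ for every $t$, and it equals $V$ at $t=0$. Differentiating at $t=0$ gives $E\,X\psi(X,U)=V\,E\partial_x\psi(X,U)$.

Thus $\Psi(z)=Ee^{\mathrm izX}h(U)$ satisfies $\Psi'(z)=-Vz\Psi(z)$. It follows that $\Psi(z)=e^{-Vz^2/2}Eh(U)$, which proves independence and hence (a).

Extend $\ell$ continuously to $\pm\infty$. Anderson's inequality now shows that every sequence of rules $\theta_k$ satisfies
$$\liminf_kE\ell\big(\sqrt L\,\theta_k(\epsilon)\big)\ge E\ell(N(0,V)).\tag{22}$$

(b) We use a Hunt–Stein averaging argument. For $|u|\le D$,
$$\theta_{k,u}(y)=\hat m_k(y)+\tilde m_k\big(y-\hat m_k(y)\mathbf 1+u\mathbf 1/\sqrt L\big)-u/\sqrt L$$
is a rule. With $h=u-X^{(k)}$, it satisfies $\sqrt L\,\theta_{k,u}(\epsilon)=\sqrt L\,\tilde m_k(\epsilon+h\mathbf 1/\sqrt L)-h$.

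Its risk, averaged over $u$, therefore differs from the average risk in (b) by at most $\|\ell\|_\infty E\min\{1,|X^{(k)}|/(2D)\}$. Choose $u_k$ whose risk is at most the average over $u$, apply (22), and let $D\to\infty$. ∎

**Proof of Corollary 1.** (a) Equivariant estimators are regular. By the convolution theorem of Hájek (1970), every attainable law therefore has $N(0,1/J)$ as a convolution factor. Hence $V\ge1/J$.

Conversely, let $\Delta_L$ be the central sequence at location zero. By Le Cam's third lemma, the estimator $\Delta_L/(J\sqrt L)$ has normalized error converging to $N(0,1/J)$ under each shift $h/\sqrt L$. Theorem 3(b) and dominated convergence give $V\le1/J$.

(b) If $I(f)<\infty$, the family is locally asymptotically normal and (a) applies. Moreover, with $F$ the distribution function of $f$,
$$g(0)=-\int(2F-1)f'\le\{I(f)/3\}^{1/2}$$
by integration by parts and the Cauchy–Schwarz inequality. This is the stated variance comparison.

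Now let $I(f)=\infty$. For $\psi\in C_c^1$ with $E\psi'\ne0$, the rule
$$\hat m_k(y)+\frac1{L\,E\psi'}\sum_t\big\{\psi(y_t-\hat m_k(y))-E\psi\big\}$$
has a centred normal limit with variance at most $E\psi^2/(E\psi')^2$. The supremum of $(E\psi')^2/E\psi^2$ over such $\psi$ equals $I(f)$ (Huber and Ronchetti, 2009, Theorem 4.2). Hence $V=0$. ∎
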